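# The Embedding Dimension of Reformulation-Equivariant Encoders for Mixed Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

ReMILP (Bouaneni et al., 2026) trains embeddings of mixed-integer linear programs (MILPs) to ignore redundant constraints and to transform linearly under changes of variables. We determine how large such an embedding must be if an optimal solution can still be decoded from it. Consider feasible rational instances with $n$ variables, at least half of them integer, at most $m$ constraints and a bounded linear relaxation. For $4n\le m\le 2^{\sqrt n}$, the least possible dimension is $n^{\Theta(\log m)}$. The lower bound holds for every architecture and every decoder. It comes from symmetric instances with many optima, and it extends to approximate equivariance. The upper bound is attained by an explicit, discontinuous encoder that retains the whole relaxation and the objective. Its analysis rests on a logarithmic bound for tensor powers of rational characters, which we prove using the classification of finite simple groups. If unbounded relaxations and real data are allowed, no finite dimension suffices once $n\ge3$.

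## 1 Introduction

One optimization problem can be written as many different MILPs, and a reusable representation should account for this. Bouaneni et al. (2026) show that every affine augmentation rule valid on all instances is built from two operations. Re-descriptions rewrite the constraints, and substitutions change the variables. Their method, ReMILP, trains an encoder toward two laws: invariance under re-descriptions, and linear equivariance under substitutions.

The trained encoder satisfies these laws only roughly. One may hope that a stronger architecture or longer training would satisfy them exactly while keeping the information in the instance. Each law alone permits this with $O(mn)$ coordinates. The raw data of an instance transform linearly under substitutions, and a sorted, normalized list of facets is invariant under re-descriptions. We ask what the two laws cost together when the encoder may be an arbitrary function.

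We prove the following.

- **A lower bound.** An encoder that obeys both laws and determines an optimal solution needs dimension at least $\binom kt$, where $k$ is the number of integer variables. This holds already on bounded instances with $2n+2^{t-1}$ constraints (Theorem 4.1). Related bounds hold under mean-square error and under a cosine ranking test (Theorem 4.2).
- **A matching encoder.** For rational instances with bounded relaxations, dimension $n^{O(\log m)}$ suffices for all valid substitutions at once (Theorem 4.4). The main step is a theorem on finite groups (Theorem 4.3).
- **An obstruction for unbounded relaxations.** No finite dimension suffices if there are two continuous variables, even for rational data. The same holds with two integer variables if irrational data are allowed (Theorem 4.6).

## 2 Related work

**MILP representation learning.** The two laws are those of Bouaneni et al. (2026), who build on the equivariant self-supervision of Garrido et al. (2023). They characterize the augmentations but do not bound the embedding dimension. Existing limits on MILP encoders concern particular model classes: message passing (Z. Chen et al., 2023), graph transformers (Jahin et al., 2026), and permutation-equivariant predictions on symmetric instances (Q. Chen et al., 2025). Our bounds do not depend on how the embedding is computed, and the decoder is free to break symmetry.

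**Equivariant embeddings.** Mostow (1957) gives conditions for a compact group action to embed in a finite-dimensional representation. For invariant embeddings, Dym and Gortler (2022) obtain dimension linear in that of the input. Closest in spirit to our lower bound are Cen et al. (2024) and Lin et al. (2026), who study how equivariant features lose information on symmetric geometric inputs. We use the same phenomenon, with a group that grows with $n$. Our encoder combines the Gram matrix description of polyhedral symmetry (Bremner et al., 2014) with frame averaging (Puny et al., 2022). The new point is that a moment of logarithmic order loses nothing.

**Tensor powers of finite groups.** The Burnside–Brauer theorem (Brauer, 1964) bounds the first power of a faithful character that contains a given irreducible character. Its bound is the number of distinct character values. For simple groups, Liebeck et al. (2019) and Larsen and Tiep (2024) prove much stronger bounds. Theorem 4.3 applies to all finite groups, requires a rational character, and depends only on the size of an orbit.

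## 3 Preliminaries

### 3.1 Background and notation

Let $\mathbb V=\mathbb R^{n-k}\times\mathbb Z^k$. An instance $M=(A,b,c)$ asks to minimize $c^\top x$ over $P(M)\cap\mathbb V$, where $P(M)=\{x:Ax\le b\}$ is its *relaxation*. Logarithms of numbers are in base 2.

We use Theorems 4.1 and 4.2 of Bouaneni et al. (2026) in the following form.

- A *substitution* $\mathsf S$ maps $(A,b,c)$ to $(AT,\,b-Aq,\,T^\top c)$, where $g(x)=T^{-1}(x-q)$ is an affine bijection with $g\mathbb V=\mathbb V$. It replaces $P(M)$ by $gP(M)$.
- A *re-description* $\mathsf R$ permutes and positively rescales the rows, and may append relaxed nonnegative combinations of them. It changes neither $P(M)$ nor $c$.

A class of instances is *closed* if both operations preserve it. Let $\mathcal B_m$ be the class of feasible instances whose relaxation is the image, under an affine bijection, of a rational polytope with at most $m$ facets. This class is closed. It contains every feasible rational instance with at most $m$ constraints and a bounded relaxation.

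### 3.2 Encoders

**Definition 3.1 (Equivariance).** An *encoder of dimension $D$* on a closed class $\mathcal C$ is any map $H:\mathcal C\to\mathbb R^D$. It is *reformulation-equivariant* if there are matrices $\rho(\mathsf S)\in\mathbb R^{D\times D}$ such that
$$H(\mathsf R\cdot M)=H(M),\qquad H(\mathsf S\cdot M)=\rho(\mathsf S)H(M)\tag{1}$$
for all $M\in\mathcal C$, all re-descriptions $\mathsf R$ and all substitutions $\mathsf S$.

In ReMILP, $H(M)$ is the $n\times d$ matrix of variable embeddings, so $D=nd$. As in that work, $\rho$ is not assumed to be a homomorphism or to take invertible values.

**Definition 3.2 (Information retained).** An encoder is *sufficient* if some function maps $H(M)$ to an optimal solution of $M$ whenever one exists. It is *lossless* if $H(M)$ determines $P(M)$ and $c$.

Every lossless encoder is sufficient.

## 4 Dimension bounds

### 4.1 Lower bound

For $J\subseteq[n]$ of size $t\ge1$ and $\beta\in\mathbb Z/2$, define the instance $M_J^\beta$ as follows. Its objective is zero. Its constraints are $0\le x_i\le1$ for $i\in[n]$, together with the parity inequalities (Jeroslow, 1975)
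$$\sum_{i\in J:\,z_i=0}x_i+\sum_{i\in J:\,z_i=1}(1-x_i)\ge1\qquad\text{for all }z\in\{0,1\}^J\text{ with }\sum_i z_i\not\equiv\beta .$$
There are $2n+2^{t-1}$ constraints. A binary vector is feasible exactly when its coordinates in $J$ have parity $\beta$.

For $a\in\{0,1\}^n$, let $\mathsf S_a$ be the substitution $x_i\leftarrow1-x_i$ for all $i$ with $a_i=1$. Put $a(J)=\sum_{i\in J}a_i \bmod 2$. Then
$$\mathsf S_a\cdot M_J^\beta=M_J^{\beta+a(J)}\quad\text{up to a permutation of the rows.}\tag{2}$$

**Theorem 4.1 (Lower bound).** *Let $t\ge1$ and $m\ge2n+2^{t-1}$. A reformulation-equivariant encoder on $\mathcal B_m$ has $D\ge\binom kt$ if it is sufficient, and $D\ge\binom nt$ if it is lossless.*

The next theorem assumes neither law exactly. It measures prediction across a substitution followed by a re-description, as in (2).

**Theorem 4.2 (Approximate equivariance).** *Let $\mathcal I\subseteq[n]$, $1\le t\le|\mathcal I|$ and $N=\binom{|\mathcal I|}t$. Let $J$ range over the $t$-subsets of $\mathcal I$, and $a$ over $\{0,1\}^{\mathcal I}$. Take any vectors $h_J^\beta=H(M_J^\beta)\in\mathbb R^D$ and any $D\times D$ matrices $\rho(a)$.*

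*(a) If $h_J^0\ne h_J^1$ for all $J$, then, with $a$ and $\beta$ uniform,*
$$\frac1N\sum_J\frac{\mathbb E_{a,\beta}\,\big\|\rho(a)h_J^\beta-h_J^{\beta+a(J)}\big\|^2}{\tfrac14\|h_J^0-h_J^1\|^2}\ \ge\ 1-\frac DN .$$

*(b) If, for all $a$ and $J$, the following cosine similarities are defined and satisfy*
$$\cos\big(\rho(a)h_J^0,\ h_J^{a(J)}\big)>\cos\big(\rho(a)h_J^0,\ h_J^{a(J)+1}\big),$$
*then $D\ge N^{1/4}$.*

The denominator in (a) is the error of always predicting the midpoint of $h_J^0$ and $h_J^1$. When $D\ll N$, a linear predictor therefore gains almost nothing on average over a guess that ignores the substitution.

### 4.2 Upper bound

The parity instances encode a symmetry involving $t$ variables with about $2^t$ constraints. Unimodular and continuous substitutions allow far more complicated symmetry groups, which might force a much larger dimension. The following theorem rules this out for rational polytopes. We write $\mathbb C[\mathcal O]$ for the permutation module of functions on a finite $G$-set $\mathcal O$.

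**Theorem 4.3 (Orbits in tensor powers).** *There is an absolute constant $C$ with the following property. Let $W$ be a finite-dimensional complex representation of a finite group $G$ whose character is rational-valued, and let $\mathcal O\subset W$ be an orbit. Then every irreducible constituent of $\mathbb C[\mathcal O]$ occurs in $W^{\otimes j}$ for some $0\le j\le C\log|\mathcal O|$.*

The bound is sharp up to $C$: for $\{\pm1\}^r$ acting on the vertices of a cube, the product of all signs first occurs at $j=r$. Rationality is needed, since the rotations of a regular $m$-gon require $j=\lfloor m/2\rfloor$.

We now define the encoder. Let $M\in\mathcal B_m$, let $P=P(M)$, and let $L\subseteq\mathbb R^{n+1}$ be the span of $P\times\{1\}$. Suppose $P$ has $r\le m$ facets, with $r=0$ if $P$ is a point.

1. Let $f_0$ be the last coordinate on $L$. For each facet, let $f_i$ be the linear form on $L$ that vanishes on that facet and has range $[0,1]$ on $P\times\{1\}$. Then $P\times\{1\}=\{z\in L:f_0(z)=1,\ f_1(z),\dots,f_r(z)\ge0\}$.
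2. Since $P$ is bounded, $\langle z,z'\rangle=\sum_{i=0}^rf_i(z)f_i(z')$ is an inner product on $L$. Let $v_i\in L$ represent $f_i$. The vectors $v_0,\dots,v_r$ are nonzero, distinct, and span $L$.
3. Among the orderings of these vectors that start with $v_0$, call *canonical* those with the lexicographically least Gram matrix. Let $\Gamma(P)$ be this matrix, padded with zeros to size $(m+1)\times(m+1)$.
4. For a canonical ordering $\sigma$, scan the vectors in order and keep each one that is independent of its predecessors. Use them as the columns of a matrix $B_\sigma$, padded with zeros to size $(n+1)\times(n+1)$.

With $\tau=3\lceil C\log m\rceil$, set
$$H(M)=\big(c,\ \Gamma(P),\ \Sigma(P)\big),\qquad \Sigma(P)=\operatorname*{mean}_{\sigma\text{ canonical}}B_\sigma^{\otimes\tau}.\tag{3}$$

**Theorem 4.4 (Upper bound).** *For all $n,m\ge2$ and all $k$, the encoder (3) is reformulation-equivariant and lossless on $\mathcal B_m$. Its dimension is $n+(m+1)^2+(n+1)^{2\tau}=n^{O(\log m)}$.*

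**Corollary 4.5 (Optimal dimension).** *Let $4n\le m\le2^{\sqrt n}$. The least dimension of a lossless reformulation-equivariant encoder on $\mathcal B_m$ is $n^{\Theta(\log m)}$. If $k\ge n/2$, the same holds for sufficient encoders.*

Indeed, $t=\lfloor\log m\rfloor$ is admissible in Theorem 4.1, and $\binom{\lceil n/2\rceil}t\ge(\sqrt n/2)^t$.

### 4.3 Unbounded relaxations

**Theorem 4.6 (No finite dimension).** *Suppose that $n-k\ge2$ or $k\ge2$. Let $\mathcal C$ be a closed class containing all feasible instances with two constraints and zero objective. Then no reformulation-equivariant encoder on $\mathcal C$ is sufficient, whatever its finite dimension. If $n-k\ge2$, it is enough that $\mathcal C$ contain the rational instances of this kind.*

All proofs are in Appendix A.

## 5 Consequences for ReMILP

**Scale.** Take $n=k=1000$ and $t=10$. The parity instances then have 2512 constraints, and $\binom{1000}{10}>10^{23}$. With $d=128$, ReMILP has $D=128{,}000$. This is below even the bound of Theorem 4.2(b) for $\mathcal I=[n]$, which concerns an instance-level version of its retrieval test.

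**Sparse substitutions.** The lower bound uses only complements, which ReMILP already samples for binary variables. Restricting them to a fixed positive fraction of the variables changes only $|\mathcal I|$ in Theorem 4.2. The bound remains $n^{\Omega(\log m)}$ for large $n$ in the range of Corollary 4.5.

**Scope.** The lower bound depends on instances with several optima. On instances with a unique optimum $x^*$, the encoder $(x^*,1)$ is sufficient, satisfies (1), and has dimension $n+1$. The bound also concerns recovering a solution, so it does not obstruct predicting solution marginals. The encoder (3) is discontinuous, and we do not claim that a graph neural network computes it.

## 6 Conclusion

For rational MILPs with bounded relaxations, in the range of Corollary 4.5, the two laws of ReMILP can be met without losing information at dimension $n^{\Theta(\log m)}$ and no less. Complements alone force this cost, and the full substitution group raises it only polynomially. An encoder of polynomial dimension must therefore give up one of the laws, the linearity of the predictor, or the ability to determine a solution on some instances. We leave open whether a continuous encoder can attain the upper bound.

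## A Omitted proofs

### A.1 Proofs of Theorems 4.1 and 4.2

Write $\chi_J(a)=(-1)^{a(J)}$. These functions are orthonormal under the uniform distribution.

**Theorem 4.2(a).** Let $u_J=h_J^0-h_J^1$ and $\hat u_J=u_J/\|u_J\|$. For fixed $a$, let $\varepsilon_\beta=\rho(a)h_J^\beta-h_J^{\beta+a(J)}$. Then
$$\varepsilon_0-\varepsilon_1=\rho(a)u_J-\chi_J(a)u_J,\qquad \tfrac12\big(\|\varepsilon_0\|^2+\|\varepsilon_1\|^2\big)\ge\tfrac14\|\varepsilon_0-\varepsilon_1\|^2 .$$
So the $J$-th ratio is at least $\mathbb E_a\|\rho(a)\hat u_J-\chi_J(a)\hat u_J\|^2$.

In $L^2(\{0,1\}^{\mathcal I};\mathbb R^D)$, the $N$ functions $\phi_J=\chi_J\hat u_J$ are orthonormal. The functions $a\mapsto\rho(a)u$, for $u\in\mathbb R^D$, form a subspace of dimension at most $D$. Let $\Pi$ be the orthogonal projection onto it. The sum of the ratios is at least
$$\sum_J\big(1-\|\Pi\phi_J\|^2\big)\ge N-\operatorname{tr}\Pi\ge N-D.\qquad\square$$

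**Theorem 4.2(b).** We use the theorem of Forster (2002): if $Y$ is a $p\times q$ matrix with entries $\pm1$, and a real matrix $Z$ satisfies $Y_{ij}Z_{ij}>0$ for all $i,j$, then $\operatorname{rank}Z\ge\sqrt{pq}/\|Y\|$ in the operator norm.

Take $Y_{a,J}=\chi_J(a)$. Its columns are orthogonal, so $\|Y\|=2^{|\mathcal I|/2}$ and the bound equals $\sqrt N$. By hypothesis,
$$Z_{a,J}=\Big\langle\rho(a)h_J^0,\ \frac{h_J^0}{\|h_J^0\|}-\frac{h_J^1}{\|h_J^1\|}\Big\rangle$$
has the sign of $Y_{a,J}$. Row $a$ of $Z$ is a linear function of the $D^2$ entries of $\rho(a)$. Hence $D^2\ge\operatorname{rank}Z\ge\sqrt N$. $\square$

**Theorem 4.1.** The instances $M_J^\beta$ lie in $\mathcal B_m$. For a sufficient encoder, let $\mathcal I$ be the set of integer variables. Then $M_J^0$ and $M_J^1$ have disjoint nonempty feasible sets, so $h_J^0\ne h_J^1$. For a lossless encoder, let $\mathcal I=[n]$. The two relaxations differ, so again $h_J^0\ne h_J^1$.

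If $t>|\mathcal I|$ there is nothing to prove. Otherwise (1) and (2) make every numerator in Theorem 4.2(a) zero, and so $D\ge N$. $\square$

### A.2 Proof of Theorem 4.3

We will find a subgroup that splits $\mathcal O$ into at least $\mu+1$ orbits, for some $\mu\ge1$, at a cost of $O(\log(\mu+1))$ tensor factors. We then recurse on the smallest piece.

**Depth and cost.** Fix $W$. From now on, $G$ denotes any subgroup of the original group, and all modules carry invariant Hermitian inner products. The *depth* $\operatorname{dep}_G(U)$ of a $G$-module $U$ is the least $s$ such that every irreducible constituent of $U$ occurs in some $W^{\otimes j}$ with $j\le s$. It is infinite if there is no such $s$. The *cost* of a subgroup $K\le G$ is
$$\operatorname{cost}(G,K)=\operatorname{dep}_G(\mathbb C[G/K]).$$

We use three rules.

1. Depth is subadditive under tensor products. It does not increase on passing to a submodule, a quotient or a subgroup. Galois conjugate characters, and in particular dual ones, have equal depth, because every $W^{\otimes j}$ has rational character.
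2. We have $\operatorname{dep}_G(\operatorname{Ind}_K^GU)\le\operatorname{dep}_K(U)+\operatorname{cost}(G,K)$, because $\operatorname{Ind}_K^GW^{\otimes j}\cong W^{\otimes j}\otimes\mathbb C[G/K]$. In particular, cost is subadditive along chains of subgroups.
3. We have $\operatorname{cost}(G,K\cap K')\le\operatorname{cost}(G,K)+\operatorname{cost}(G,K')$, because $G/(K\cap K')$ is an orbit in $G/K\times G/K'$. Conjugate subgroups have equal cost.

Part (i) of the next lemma is Brauer's interpolation argument.

**Lemma A.1 (Stabilizers and kernels).**

*(i) Let $u$ be a vector in a $G$-module $U$, with stabilizer $K$. If $\langle gu,u\rangle$ takes at most $r$ values for $g\notin K$, then $\operatorname{cost}(G,K)\le r\operatorname{dep}_G(U)$.*

*(ii) If $\lambda$ is a one-dimensional character of $G$, then $\operatorname{cost}(G,\ker\lambda)\le3\operatorname{dep}_G(\lambda)$.*

*Proof.* (i) The function $\phi(gK)=\langle gu,u\rangle$ lies in a homomorphic image of $U^*$ in $\mathbb C[G/K]$. So $\phi^j$ lies in an image of $(U^*)^{\otimes j}$. The value $\|u\|^2$ is taken only at the coset $K$. The indicator of this coset is therefore a polynomial of degree at most $r$ in $\phi$, and it generates $\mathbb C[G/K]$.

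(ii) Let $\lambda$ have order $q$. Then $\mathbb C[G/\ker\lambda]$ is the sum of the $\lambda^j$ for $j\in\mathbb Z/q$. Modulo an odd prime power, every residue is a sum of two units, and hence also of three. Modulo a power of two, even residues are sums of two units and odd residues are sums of three. By the Chinese remainder theorem, every $j$ is a sum of two or three units modulo $q$. So $\lambda^j$ is a product of at most three Galois conjugates of $\lambda$. $\square$

The next lemma is the only place where the classification is used.

**Lemma A.2 (Simple groups).** *There is an absolute constant $\kappa$ such that every nonabelian finite simple group $N$ has an abelian subgroup $X\ne1$ for which $N$ has at most $\kappa$ orbits on ordered pairs of $\operatorname{Aut}(N)$-conjugates of $X$.*

*Proof.* Any finite list of groups can be handled by taking $X$ of prime order and increasing $\kappa$. By the classification, we may thus assume that $N$ is an alternating group $A_a$ with $a\ge7$, or a group of Lie type. The standard facts used below are in Carter (1972) and Kleidman and Liebeck (1990, Chapter 2).

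For $A_a$, let $X$ be generated by a 3-cycle. Its conjugates under $\operatorname{Aut}(A_a)=S_a$ correspond to the 3-subsets. The group $S_a$ has four orbits on pairs of these, so $A_a$ has at most eight.

For Lie type in characteristic $p$, we choose a proper parabolic subgroup $Q$. Let $X$ be the center of its largest normal $p$-subgroup. Then $X$ is nontrivial and characteristic in $Q$, so it suffices to count orbits on pairs of $\operatorname{Aut}(N)$-conjugates of $Q$.

If the Lie rank is at most 8, let $Q$ be a Borel subgroup. It is the normalizer of a Sylow $p$-subgroup, so its $\operatorname{Aut}(N)$-conjugates are conjugate in $N$. By the Bruhat decomposition, the number of orbits on pairs is the order of the Weyl group, which is bounded.

If the rank exceeds 8, then $N$ is classical. Its automorphisms are induced by semilinear similarities of the natural module, together with duality in the linear case. In the linear case, let $Q$ stabilize a projective point. There are eight orbits on ordered pairs drawn from points and hyperplanes. In the other cases, let $Q$ stabilize a singular point. There are three orbits on pairs: equal, distinct and perpendicular, and non-perpendicular. $\square$

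**Lemma A.3 (A reducible subgroup).** *Let $U$ be an irreducible $G$-module with $\dim U\ge2$ and depth at most 1. Then some subgroup of cost at most $c_0=14+8\kappa$ acts reducibly on $U$.*

*Proof.* Let $E=\operatorname{End}(U)$, with the trace inner product. Then $E$ has depth at most 2, and $\operatorname{End}(E)$ has depth at most 4. A *frame* is a nonempty set of pairwise orthogonal lines in $E$, each spanned by a nonscalar matrix. Write $p_\ell\in\operatorname{End}(E)$ for the orthogonal projection onto a line $\ell$.

*Step 1: a group that permutes a frame has a reducible subgroup of cost at most 10.* By Lemma A.1(i) applied to $p_\ell$, the stabilizer of one line $\ell$ has cost at most 4. It acts on $\ell$ by a character of depth at most 2, whose kernel has cost at most 6. This kernel commutes with a nonscalar matrix, so it is reducible by Schur's lemma.

*Step 2: frames from abelian subgroups.* For a finite subgroup $X$ of the projective unitary group $\mathrm{PU}(U)$, let $\mathcal A(X)\subseteq E$ be the $*$-algebra spanned by the unitary lifts of its elements. If the center of $\mathcal A(X)$ is larger than the scalars, the lines through its primitive central idempotents form a frame $\mathcal F(X)$.

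Suppose instead that the center is scalar and that $X\ne1$ is abelian. A lift $x$ of a nonidentity element is then noncentral. So $yxy^{-1}=\omega x$ for some lift $y$ and some scalar $\omega\ne1$, which gives $\operatorname{tr}x=0$. The lines $\mathbb Cx$ for the nonidentity elements are therefore pairwise orthogonal, and we let $\mathcal F(X)$ be this frame. In both cases, $X\mapsto\mathcal F(X)$ commutes with conjugation.

*Step 3: choosing a simple factor.* The image of $G$ in $\mathrm{PU}(U)$ is nontrivial. Let $N$ be a minimal normal subgroup of it. If $N$ is abelian, or if $\mathcal A(N)$ has nonscalar center, then $G$ permutes $\mathcal F(N)$ and Step 1 finishes the proof.

Otherwise $N=N_1\times\dots\times N_b$ with nonabelian simple factors, and $\mathcal A(N)$ has scalar center. Lifts from different factors commute. Indeed, their commutator is a scalar that depends multiplicatively on each argument, and the factors are perfect. The center of $\mathcal A(N_i)$ is thus central in $\mathcal A(N)$. So $\mathcal A(N_i)$ is isomorphic to a full matrix algebra, of size at least 2.

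For $y\in\mathcal A(N_j)$ with $j\ne i$, the functional $x\mapsto\operatorname{tr}(xy)$ vanishes on commutators in $\mathcal A(N_i)$. These commutators span the traceless part of $\mathcal A(N_i)$. The traceless parts are therefore nonzero, pairwise orthogonal subspaces of $E$, and $G$ permutes them as it permutes the factors. Apply Lemma A.1(i) to the projection onto the first one. The subgroup $G_1\le G$ normalizing $N_1$ has cost at most 4.

*Step 4: choosing a frame.* Take $X\le N_1$ from Lemma A.2, and put
$$u_X=\sum_{\ell\in\mathcal F(X)}p_\ell\otimes p_\ell\in\operatorname{End}(E)^{\otimes2}.$$
This module has depth at most 8. Every $G_1$-translate of $u_X$ equals $u_{X'}$ for an $\operatorname{Aut}(N_1)$-conjugate $X'$ of $X$. The number $\langle u_{X'},u_X\rangle$ depends only on the $N_1$-orbit of $(X',X)$, so it takes at most $\kappa$ values. The stabilizer $G_2$ of $u_X$ therefore has cost at most $8\kappa$ in $G_1$.

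As an operator on $E\otimes E$, the tensor $u_X$ projects onto $\bigoplus_\ell\ell\otimes\ell$. A nonzero tensor $z\otimes z$ has rank one, so it lies in this space exactly when $z$ lies on one of the lines. Hence $u_X$ determines $\mathcal F(X)$, and $G_2$ permutes this frame. By Step 1, the total cost is at most $4+8\kappa+10$. $\square$

**Lemma A.4 (Fixed vectors).** *Let $U$ be an irreducible $G$-module of depth at most 1. There is a subgroup $K$ whose fixed space in $U$ has dimension $\mu\ge1$, with*
$$\operatorname{cost}(G,K)\le5+(2c_0+2)\log\mu .$$

*Proof.* We use induction on $\dim U$. Write $U=\operatorname{Ind}_{G'}^GU'$ with $\dim U'$ as small as possible, allowing $G'=G$. Then $U'$ is irreducible, has depth at most 1, and is not induced from a proper subgroup of $G'$. The invariant inner product on $U$ is unique up to scale, so the distinct translates of $U'$ are orthogonal. Lemma A.1(i), applied to the projection onto $U'$, gives $\operatorname{cost}(G,G')\le2$.

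If $\dim U'=1$, let $K$ be the kernel of $U'$. Then $\mu\ge1$, and the total cost is at most 5 by Lemma A.1(ii).

Otherwise, Lemma A.3 gives $K_1\le G'$ of cost at most $c_0$ that commutes with a proper nonzero orthogonal projection $p$ on $U'$. Some conjugate $gpg^{-1}$ with $g\in G'$ fails to commute with $p$. If not, all these conjugates would commute pairwise, and $G'$ would permute their joint eigenspaces. Then $U'$ would be induced from a proper subgroup.

The group $K_2=K_1\cap gK_1g^{-1}$ has cost at most $2c_0+2$ in $G$. Its commutant on $U'$ is noncommutative, so $U'$ contains two copies of some irreducible $K_2$-module $U''$. Apply the induction hypothesis to $U''$. It gives $K\le K_2$ whose fixed space in $U''$ has dimension $\mu''\ge1$. Then $\mu\ge2\mu''$, and
$$\operatorname{cost}(G,K)\le(2c_0+2)+5+(2c_0+2)\log\mu''\le5+(2c_0+2)\log\mu.\qquad\square$$

**Completing the proof.** Let $C=2c_0+7$, so that the cost in Lemma A.4 is at most $C\log(\mu+1)$. We prove $\operatorname{dep}_G(\mathbb C[\mathcal O])\le C\log|\mathcal O|$ by induction on $|\mathcal O|$, for all subgroups $G$ at once. The case $|\mathcal O|=1$ is trivial.

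If $|\mathcal O|>1$, then $G$ acts nontrivially on the span of $\mathcal O$. This span is a submodule of $W$ and a quotient of $\mathbb C[\mathcal O]$. So the two share a nontrivial irreducible constituent $U$. Take $K$ and $\mu$ from Lemma A.4.

The number of $K$-orbits on $\mathcal O$ is the dimension of the $K$-fixed space of $\mathbb C[\mathcal O]$. Counting the constants and the fixed vectors of $U$, it is at least $\mu+1$. Some $K$-orbit $\mathcal O'$ therefore has size at most $|\mathcal O|/(\mu+1)$. Since $\mathbb C[\mathcal O]$ is a quotient of $\operatorname{Ind}_K^G\mathbb C[\mathcal O']$, rule 2 gives
$$\operatorname{dep}_G(\mathbb C[\mathcal O])\le C\log|\mathcal O'|+C\log(\mu+1)\le C\log|\mathcal O|.\qquad\square$$

### A.3 Proof of Theorem 4.4

The following lemma is the usual Tannaka reconstruction argument, with the tensor orders recorded.

**Lemma A.5 (Recovering an orbit).** *Let $G$ be a finite group of orthogonal maps of a Euclidean space $L$. Let $\mathcal O\subset L$ be an orbit such that $\mathbb C[\mathcal O]$ has depth at most $s$ with respect to $W=L\otimes\mathbb C$, where $s\ge1$. If an orthogonal map $g$ fixes every $G$-invariant tensor of order at most $3s$, then $g\mathcal O=\mathcal O$.*

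*Proof.* The bilinear form identifies $W$ with its dual, compatibly with $G$ and $g$. So $g$ commutes with every $G$-equivariant linear map $W^{\otimes i}\to W^{\otimes j}$ with $i+j\le3s$.

By the depth assumption, there is a direct sum $Y$ of tensor powers of order at most $s$, with $G$-maps $\iota:\mathbb C[\mathcal O]\to Y$ and $\pi:Y\to\mathbb C[\mathcal O]$ satisfying $\pi\iota=\mathrm{id}$. The map $g$ acts on $Y$ and commutes with the three $G$-maps
$$y\mapsto\iota\pi(y),\qquad y\otimes y'\mapsto\iota\big(\pi(y)\cdot\pi(y')\big),\qquad y\mapsto\sum_{v\in\mathcal O}\pi(y)(v)\,v,$$
where $\cdot$ is the pointwise product.

By the first, $g$ preserves $\iota(\mathbb C[\mathcal O])$. By the second, it acts there as an algebra automorphism. It therefore permutes the primitive idempotents $\iota(\delta_v)$, where $\delta_v$ is the indicator of $v$. The third map sends $\iota(\delta_v)$ to $v$, so $g$ permutes $\mathcal O$. $\square$

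**The two laws.** The encoder depends only on $P$ and $c$, so it is invariant under re-descriptions. An affine bijection $g$ of $\mathbb R^n$ extends to a linear map $\hat g$ of $\mathbb R^{n+1}$ that preserves the last coordinate. Replacing $P$ by $gP$ replaces $f_i$ by $f_i\circ\hat g^{-1}$ and $v_i$ by $\hat gv_i$, and leaves all Gram matrices unchanged. Hence
$$\Gamma(gP)=\Gamma(P),\qquad\Sigma(gP)=\hat g^{\otimes\tau}\Sigma(P).$$
Together with $c\mapsto T^\top c$, this gives the linear action in (1).

**The symmetry group.** Let $G$ be the finite group of orthogonal maps of $L$ that fix $v_0$ and permute $v_1,\dots,v_r$. It preserves $P\times\{1\}$ and permutes its vertices. If $P$ is rational, then $G$ has rational matrices in a basis of $L$ chosen among these vertices. An affine bijection only conjugates $G$, so its character is rational for every instance in $\mathcal B_m$.

Two orderings have the same Gram matrix exactly when an orthogonal map carries one to the other. So $G$ acts simply transitively on the canonical orderings. Fixing one of them, with matrix $B$, we obtain
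$$\Sigma(P)=\Big(\frac1{|G|}\sum_{\gamma\in G}\gamma^{\otimes\tau}\Big)B^{\otimes\tau}.$$
The columns of $\Sigma(P)$ therefore span the $G$-invariant tensors in $L^{\otimes\tau}$.

**Losslessness.** Suppose $H(M)=H(M')$, and use primes for the objects attached to $M'$. Then $c=c'$. Since $\Gamma(P)=\Gamma(P')$, some isometry $g:L\to L'$ maps a canonical ordering to a canonical ordering. It carries each form $f_i$ to the corresponding $f_i'$, so it maps $P\times\{1\}$ onto $P'\times\{1\}$. Moreover,
$$g^{\otimes\tau}\Sigma(P)=\Sigma(P')=\Sigma(P).$$
Thus $g$ fixes every $G$-invariant tensor of order $\tau$, viewed inside $(\mathbb R^{n+1})^{\otimes\tau}$.

Applying this to $v_0^{\otimes\tau}$ gives $gv_0=\pm v_0$. The map $g$ preserves the last coordinate, and $f_0(v_0)=\langle v_0,v_0\rangle>0$, so $gv_0=v_0$. Tensoring with copies of $v_0$ now shows that $g$ fixes the invariant tensors of every order up to $\tau$.

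One of these is $\sum_iv_i\otimes v_i$. By the definition of the inner product, it equals $\sum_je_j\otimes e_j$ for any orthonormal basis $(e_j)$ of $L$. Since $g$ fixes it, $L'=L$ and $g$ is orthogonal for the inner product attached to $P$.

Each $G$-orbit in $\{v_1,\dots,v_r\}$ has at most $m$ elements. By Theorem 4.3 and Lemma A.5 with $s=\lceil C\log m\rceil$, the map $g$ preserves each of these orbits. So $g\in G$, and $P'=P$. $\square$

### A.4 Proof of Theorem 4.6

Suppose that $H$ is reformulation-equivariant and sufficient. Replace $\mathbb R^D$ by the span of the embeddings, which every $\rho(\mathsf S)$ preserves. For an affine bijection $g$ with $g\mathbb V=\mathbb V$, write $\rho(g)$ for the operator of the substitution that sends $P$ to $gP$. On this span, (1) gives $\rho(gg')=\rho(g)\rho(g')$ and $\rho(\mathrm{id})=I$. So $\rho$ is a representation.

All instances below have zero objective and two constraints, which involve only two variables $x_1,x_2$. The substitutions fix the other variables.

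**Two continuous variables.** Write $h[\ell]$ for the embedding of the instance that describes a rational line $\ell$ by two opposite inequalities. By invariance, it depends only on $\ell$. For $s\in\mathbb Q$, let
$$u_s(x_1,x_2)=(x_1+sx_2,\ x_2),\qquad l_s(x_1,x_2)=(x_1,\ x_2+sx_1).$$

Scaling $x_1$ by 2 conjugates $u_s$ to $u_s^2$. So squaring permutes the eigenvalues of $\rho(u_s)$, and they are all $\nu$-th roots of unity for $\nu=2^{D!}-1$. Hence $\rho(u_s)=\rho(u_{s/\nu})^\nu$ is unipotent. The matrix logarithm is additive on commuting unipotent matrices, so $\rho(u_s)=\exp(sZ)$ for a nilpotent matrix $Z$. This is a polynomial in $s$. The same holds for $\rho(l_s)$.

For $s\ne0$,
$$\rho(u_s)\,h[x_1=0]=h[x_1=sx_2]=\rho(l_{1/s})\,h[x_2=0].$$
The left side is a polynomial in $s$, and the right side is a polynomial in $1/s$. Comparing constant terms gives $h[x_1=0]=h[x_2=0]$. Translating $x_1$ by 1 then gives
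$$h[x_1=1]=h[x_2=0]=h[x_1=0].$$
Two instances with disjoint nonempty feasible sets have the same embedding, which contradicts sufficiency.

**Two integer variables.** Let $z=(\frac12,\frac12)$. If $\gamma\in\mathrm{SL}_2(\mathbb Z)$ and $\gamma\equiv I\pmod2$, then $x\mapsto z+\gamma(x-z)$ preserves $\mathbb Z^2$. Write $\rho(\gamma)$ for its operator. Put
$$u=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad l=\begin{pmatrix}1&0\\-2&1\end{pmatrix},\qquad\gamma=u^il^j\quad(i,j\ge2).$$
The matrix $-\gamma$ has determinant 1 and trace $4ij-2>2$, so it has two distinct positive eigenvalues. Let $\alpha_1,\alpha_2$ be corresponding left eigenvectors. Let $h$ be the embedding of the instance
$$\alpha_1^\top(x-z)\le0,\qquad\alpha_2^\top(x-z)\le0 .$$
This cone contains arbitrarily large discs, so the instance is feasible.

The substitution for $-\gamma$ only rescales the two rows by positive factors. Hence $\rho(-\gamma)h=h$. The substitution for $-I$ produces the opposite cone, which meets the first only in the non-integer point $z$. By sufficiency, $w=h-\rho(-I)h$ is nonzero. Since $-I$ is central of order two, $\rho(-\gamma)w=w$ and $\rho(-I)w=-w$. Thus $\rho(\gamma)w=-w$, and
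$$\det\big(\rho(u)^i\rho(l)^j+I\big)=0\qquad\text{for all }i,j\ge2 .$$

The matrix $\rho(u)$ is invertible. So for fixed $j$, this determinant has the form $\sum_\lambda p_\lambda(i)\lambda^i$ for all $i\in\mathbb Z$, with finitely many nonzero $\lambda$ and polynomials $p_\lambda$. A function of this form that vanishes for all large $i$ vanishes on all of $\mathbb Z$. We may therefore set $i=0$, and then $j=0$ by the same argument. This gives $\det(2I)=0$, a contradiction. $\square$
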